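# REDUCING CIRCUIT SIZES IN FACETS OF THE INDEPENDENCE SYSTEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a facet-defining inequality of an independence system polytope on $n$ nodes. We ask how many nodes must be added, keeping its coefficients but not necessarily its circuits, to make it facet-defining for a system whose circuits have at most $r$ nodes. For every fixed $r\ge 3$, we prove that the answer in the worst case is $(1+o(1))\,((r-1)!\,n)^{1/(r-1)}$. The upper bound comes from an explicit facet-generating procedure, and the lower bound holds for a random facet with probability tending to one. For the stable set polytope and for the triangle-free, bipartite, and acyclic induced subgraph polytopes, we show that the worst-case answer is $\Theta(n)$.

**Key words.** polyhedral combinatorics, independence system polytope, facet-generating procedures, nonrank facets, random sign matrices

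**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction

An *independence system* on a finite set $V$ is a nonempty family of subsets of $V$ that is closed under taking subsets. It is described by the hypergraph $H=(V,E)$ whose edges are its *circuits*, the minimal sets outside the family. A set is *independent* if it contains no edge. The *independence system polytope* $P(H)$ is the convex hull of the incidence vectors of the independent sets. When all edges have two nodes, it is the stable set polytope of a graph.

Much of what is known about the facets of $P(H)$ was obtained by passing from graphs to hypergraphs. Nemhauser and Trotter [12] and Euler, Jünger, and Reinelt [4] did this for clique inequalities, and Laurent [10] did it for antiwebs. For graphs, Padberg [14] and Wolsey [18] gave procedures that build new facets from old ones by adding nodes. Further procedures appear in [2, 3], and nonrank facets for special classes of graphs in [11]. Fouilhoux, Labbé, Mahjoub, and Yaman [6] generalized Wolsey's procedures to edges of arbitrary cardinality. They applied their results to the triangle-free, bipartite, and acyclic induced subgraph polytopes.

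One procedure of [6] can also be used in the opposite direction. Under suitable hypotheses, Theorem 4.6 of that paper replaces an edge by a path of three edges and keeps the coefficients of the old nodes. A large circuit can thus be traded for smaller ones, at the price of two new nodes. However, a hypergraph may have exponentially many circuits, and the operation never reduces a circuit of size three to circuits of size two. This suggests the following question. *Can every facet be turned into a facet with small circuits, and how many new nodes does this take?* We have not found this question in the literature.

In this paper, we answer it. Let $u_r(n)$ be the least number of new nodes that suffices, for every facet on $n$ nodes, to reach a hypergraph with edges of size at most $r$. The coefficients of the old nodes must be kept, while the edges and the right-hand side may change. We prove that, for every fixed $r\ge3$,

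$$u_r(n)=(1+o(1))\,\big((r-1)!\,n\big)^{1/(r-1)}. \tag{1}$$

In particular, about $\sqrt{2n}$ nodes suffice to reach circuits of size three, and no procedure of any kind does asymptotically better. For graphs, we obtain $(\sqrt2-1-o(1))n\le u_2(n)\le n+1$. The cost is also linear for the three induced subgraph polytopes of [6], although all circuits of the triangle-free problem have size three. We do not determine the leading constants in these linear cases.

The main difficulty is the lower bound in (1). There are $2^{\Theta(n^r)}$ hypergraphs with edges of size at most $r$, but at most $2^{n^2}$ facet-defining inequalities on $n$ nodes. Counting hypergraphs therefore gives nothing for $r\ge3$. We show instead that, for a typical facet, only the edges with exactly one old node carry a significant amount of information.

Section 2 fixes the notation, and section 3 presents the procedures. Section 4 studies random facets, which are used in section 5 to prove the lower bounds. Section 6 lists some open questions.

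## 2. Definitions and notation

Throughout, edges have at least two nodes, so that $P(H)$ is full dimensional. We disregard the trivial facets $x_i\ge0$. Every other facet is defined by an inequality

$$\sum_{i\in V}a_ix_i\le\alpha \tag{2}$$

with $a\ge0$ and $\alpha>0$. We write $n=|V|$ and $a(S)=\sum_{i\in S}a_i$. An independent set $Q$ is *tight* if $a(Q)=\alpha$. A valid inequality (2) is facet-defining if and only if there are $n$ tight sets with linearly independent incidence vectors. We call such a family a *basis* of (2). A basis determines $(a,\alpha)$ up to a positive factor.

An *extension* of (2), or of the vector $a$, is a facet-defining inequality

$$\sum_{i\in V}a_ix_i+\sum_{i\in U}b_ix_i\le\beta$$

of a polytope $P(H')$, where $H'=(V\cup U,E')$ and $U$ is a set of *new nodes*. It is an *$r$-extension* if all edges of $H'$ have at most $r$ nodes. No relation between $E$ and $E'$ is required, so our lower bounds also hold for any more demanding notion of extension. Adding an isolated node with coefficient zero preserves a facet. Hence $u_r(n)$ is the least $u$ such that every facet-defining inequality on $n$ nodes has an $r$-extension with exactly $u$ new nodes.

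For a graph $G$, we denote by $STAB(G)$, $TFISP(G)$, and $BISP(G)$ the polytopes of the node sets that induce an edgeless, a triangle-free, and a bipartite subgraph, respectively. For a loopless digraph $D$, $AISP(D)$ is the polytope of the node sets that induce an acyclic subgraph.

Logarithms are in base two, and $\|\cdot\|$ is the Euclidean or operator norm. We say that an event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

## 3. Extension procedures with small circuits

In this section, (2) is facet-defining for $P(H)$, the sets $Q_1,\dots,Q_n$ form a basis of it, and $\sigma=a(V)-\alpha$. If $\sigma=0$, then every tight set contains the support of $a$, so (2) is a multiple of some $x_i\le1$. This inequality is facet-defining for the hypergraph without edges and needs no new node. We therefore assume $\sigma>0$, which implies $n\ge2$.

### 3.1. Extension with a generalized clique

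The first procedure adds a node set all of whose $r$-subsets are edges, that is, a generalized clique in the sense of [4]. Its $(r-1)$-subsets serve as labels for the members of the basis.

**THEOREM 3.1.** *Let $r\ge3$, and let $U$ be a new node set with $\binom{|U|}{r-1}\ge n$. Let $\varphi$ map the $(r-1)$-subsets of $U$ onto $\{Q_1,\dots,Q_n\}$. Let $H'$ be the hypergraph on $V\cup U$ whose edges are*

(i) *all $r$-subsets of $U$;*

(ii) *the sets $T\cup\{i\}$ with $T\subseteq U$, $|T|=r-1$, and $i\in V\setminus\varphi(T)$.*

*Then inequality*

$$\sum_{i\in V}a_ix_i+\sigma\sum_{i\in U}x_i\le\alpha+(r-1)\sigma \tag{3}$$

*is facet-defining for $P(H')$.*

*Proof.* Let $S\subseteq V$ and $T\subseteq U$. The set $S\cup T$ is independent if and only if either $|T|\le r-2$, or $|T|=r-1$ and $S\subseteq\varphi(T)$. In the first case, its weight is at most $a(V)+(r-2)\sigma=\alpha+(r-1)\sigma$. In the second case, $a(S)\le\alpha$. So (3) is valid. Moreover, the sets $V\cup R$ with $R\subseteq U$ and $|R|=r-2$ are tight, and so are the sets $\varphi(T)\cup T$.

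Suppose that all tight sets satisfy an equation $cx=c_0$. Since $n\ge2$, we have $|U|\ge r$, and hence $1\le r-2<|U|$. Comparing the sets $V\cup R$ shows that $c$ has a constant value $\mu$ on $U$. The sets $\varphi(T)\cup T$ then give $c(Q_j)=c_0-(r-1)\mu$ for every $j$. As $Q_1,\dots,Q_n$ is a basis, there is a scalar $\lambda$ such that $c=\lambda a$ on $V$ and $c_0=\lambda\alpha+(r-1)\mu$. Finally, a set $V\cup R$ gives $c_0=\lambda a(V)+(r-2)\mu$, so $\mu=\lambda\sigma$. Thus $cx=c_0$ is a multiple of the equation of (3). □

All edges of $H'$ have exactly $r$ nodes. On the face $\sum_{i\in U}x_i=r-1$, inequality (3) reduces to (2).

*Example 3.2.* Let $G$ be the wheel with rim $1,\dots,5$ and hub $6$. The inequality $\sum_{i=1}^5x_i+2x_6\le4$ is facet-defining for $BISP(G)$ [6, Example 3.4], and the rim is a circuit of size five. A basis is given by $Q_j=\{1,\dots,5\}\setminus\{j\}$ for $j\le5$ and $Q_6=\{1,3,6\}$. We have $\sigma=3$. Take $r=3$, and label the basis with the six pairs of $U=\{7,8,9,10\}$. By Theorem 3.1, the inequality $\sum_{i=1}^5x_i+2x_6+3\sum_{i=7}^{10}x_i\le10$ is facet-defining for a hypergraph with seventeen edges, all of size three.

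### 3.2. Extension to a graph

For $r=2$, the sets $V\cup R$ no longer force the new coefficients to be equal, and one more node is needed. The resulting inequality resembles that of Wolsey's first procedure ([18]; see [6, Theorem 4.4]). That procedure keeps the edges of $H$, whereas the next one discards them.

**THEOREM 3.3.** *Let $G$ be the graph on $V\cup\{t_0,t_1,\dots,t_n\}$ with the following edges: $t_jt_l$ for $1\le j<l\le n$, $t_ji$ for $j\ge1$ and $i\in V\setminus Q_j$, and $t_0i$ for $i\in V$. Then inequality*

$$\sum_{i\in V}a_ix_i+\alpha x_{t_0}+\sigma\sum_{j=1}^nx_{t_j}\le a(V) \tag{4}$$

*is facet-defining for $STAB(G)$.*

*Proof.* Every stable set is contained in $V$, in some $Q_j\cup\{t_j\}$, or in some $\{t_0,t_j\}$. All these sets are stable and have weight $a(V)$. So they are tight, and (4) is valid.

Suppose that they all satisfy $cx=c_0$. The sets $\{t_0,t_j\}$ show that $c$ has a constant value $\mu$ on $t_1,\dots,t_n$. The sets $Q_j\cup\{t_j\}$ give $c=\lambda a$ on $V$ and $c_0-\mu=\lambda\alpha$ for some $\lambda$. The set $V$ gives $c_0=\lambda a(V)$. Hence $\mu=\lambda\sigma$ and $c_{t_0}=\lambda\alpha$. □

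**COROLLARY 3.4.** *Inequality (2) extends to a facet of a polytope $AISP(D)$ with $n+1$ new nodes. It extends to a facet of a polytope $TFISP(G')$, and to a facet of a polytope $BISP(G')$, with $n+2$ new nodes.*

*Proof.* Let $D$ be obtained from $G$ by replacing each edge with two opposite arcs. Then $AISP(D)=STAB(G)$.

Let $G'$ be obtained from $G$ by adding a node $w$ adjacent to all other nodes. For both $TFISP(G')$ and $BISP(G')$, the face $x_w=1$ is a copy of $STAB(G)$. Write (4) as $cx\le c_0$, and let $c_0'$ be the maximum of $cx$ on the face $x_w=0$. Then $cx+(c_0'-c_0)x_w\le c_0'$ is valid. It is tight at $2n+1$ affinely independent points with $x_w=1$ and at one point with $x_w=0$, so it is facet-defining. □

## 4. Random facets

Let $V=\{1,\dots,n\}$, and choose $p_1,\dots,p_n$ independently and uniformly from $\{0,1\}^n$. We will see that w.h.p. they span a hyperplane $zx=z_0$ with $\|z\|=1$ and all $z_i\ne0$. Replace $x_i$ by $1-x_i$ whenever $z_i<0$. The equation becomes $ax=\alpha$, with $a_i=|z_i|$ and $\alpha>0$.

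The $n$ transformed points are linearly independent. In particular, each coordinate equals one in at least one of them, so $a_i\le\alpha$. Hence $ax\le\alpha$ is facet-defining for the independence system $\{S\subseteq V:a(S)\le\alpha\}$. We call it a *random facet*. Random vertices of the cube are used in a similar way to count threshold functions [19, 9].

Put $d=n+1$, $\Omega=\{-1,1\}^d$, and $M=2^d$. Let $\xi_j=\pm(1,2p_j-\mathbf 1)$, with independent uniform signs. The vectors $\xi_j$ are independent and uniform in $\Omega$. Let $L_j$ be the span of $\xi_1,\dots,\xi_j$, and let $B$ be the matrix with rows $\xi_1,\dots,\xi_n$. We use the following published results.

- **(A)** [9] There is a constant $\theta<1$ such that a uniformly random $m\times m$ sign matrix is singular with probability $O(\theta^m)$.
- **(B)** [9, Corollary 4], extending [13]. There is a constant $C_0$ such that w.h.p. $L_{d-C_0}\cap\Omega=\{\pm\xi_1,\dots,\pm\xi_{d-C_0}\}$.
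- **(C)** [17] For a set of at most $M$ points in the real plane and $h\ge2$, the number of lines containing at least $h$ of the points is $O(M^2/h^3+M/h)$. By generic projection, the same holds in every real projective space.
- **(D)** [15, Theorem 1.1 and Proposition 2.3] There are constants $c_1,C_1>0$ with the following property. If $A$ is a uniformly random $p\times q$ sign matrix with $p\ge q$, and $t>0$, then its smallest singular value satisfies
$$\Pr\big[s_{\min}(A)\le t(\sqrt p-\sqrt{q-1})\big]\le(C_1t)^{p-q+1}+e^{-c_1p}.$$
Moreover, $\|A\|\le C_1\sqrt p$ with probability tending to one as $p\to\infty$.

By (A), w.h.p. all $n\times n$ submatrices of $B$ are nonsingular. The kernel of $B$ is then spanned by a unit vector $w=(w_0,w_1,\dots,w_n)$ without zero entries, and $z$ is proportional to $(w_1,\dots,w_n)$. So the random facet is well defined w.h.p., and $a_i\ge|w_i|$ for all $i\in V$.

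### 4.1. The number of tight points

A stronger form of the next lemma is stated in the preprint [8]. We derive what we need from (A)–(C), using (C) as in the proof of Beck's theorem [1].

**LEMMA 4.1.** *There is a constant $C$ such that w.h.p. the hyperplane $zx=z_0$ contains at most $n^C$ points of $\{0,1\}^n$.*

*Proof.* These points correspond to the antipodal pairs in $L_n\cap\Omega$. The expectation of $|L_n\cap\Omega|/M$ is the probability that one more random vector lies in $L_n$, which is $O(\theta^n)$ by (A). By Markov's inequality, w.h.p.

$$|L_n\cap\Omega|\le\theta^{n/2}M. \tag{5}$$

Let $2\le j\le n$, and suppose that w.h.p. $|L_{j-1}\cap\Omega|\le K$, where $K$ is polynomial in $n$. We show that w.h.p. $|L_j\cap\Omega|\le K+n^2K^3$. The lemma follows by starting from (B) and applying this step a bounded number of times.

Condition on $L=L_{j-2}$. Let $\Pi$ be the image of $\Omega\setminus L$ in the projective space of $\mathbb R^d/L$, and let $\mu(y)$ be the number of preimages of a point $y\in\Pi$. W.h.p., the vectors $\xi_{j-1}$ and $\xi_j$ have distinct images, and both images satisfy $\mu\le K$. For $\xi_j$, this uses the fact that the span of $L$ and $\xi_j$ has the same distribution as $L_{j-1}$. Let $\Lambda$ be the line through the two images. By (5), w.h.p. $|\Lambda\cap\Pi|\le\theta^{n/2}M$.

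Put $h_0=nK^2$. By (C), the lines with between $h$ and $2h$ points of $\Pi$ contain $O(M^2/h+Mh)$ pairs of points in total. Summing over $h=h_0,2h_0,4h_0,\dots$, we find $O(M^2/h_0+\theta^{n/2}M^2)$ pairs on lines with between $h_0$ and $\theta^{n/2}M$ points. A pair of points with $\mu\le K$ accounts for $O(K^2)$ of the $M^2$ choices of $(\xi_{j-1},\xi_j)$. The probability of choosing such a pair on such a line is therefore $O(1/n+K^2\theta^{n/2})=o(1)$.

Consequently, the following event $\mathcal E$ holds w.h.p.: the two images are distinct, both satisfy $\mu\le K$, and $|\Lambda\cap\Pi|\le h_0$.

Fix $y\in\Pi$. If $\mathcal E$ holds and $y\in\Lambda$, then one of the two vectors has an image different from $y$. This vector determines $\Lambda$, and at most $h_0K$ choices remain for the other. So the conditional probability that $\mathcal E$ holds and $y\in\Lambda$ is at most $2h_0K/M$. Since $\sum_y\mu(y)\le M$, we obtain

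$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{y\in\Lambda\cap\Pi}\mu(y)\Big]\le2h_0K.$$

Thus w.h.p. the sum is at most $nh_0K=n^2K^3$. This sum equals $|(L_j\setminus L)\cap\Omega|$, and w.h.p. $|L\cap\Omega|\le K$. □

**COROLLARY 4.2.** *For any set $\mathcal A$ of unit vectors, a random facet satisfies*
$$\Pr[a\in\mathcal A]\le|\mathcal A|\,2^{-n^2+O(n\log n)}+o(1).$$

*Proof.* Given $a$, there are at most $2^n$ choices for $z$, and then at most $2^n$ choices for $z_0$. If the conclusion of Lemma 4.1 holds, at most $n^{Cn}$ of the $2^{n^2}$ sequences $(p_1,\dots,p_n)$ span this hyperplane. □

### 4.2. The distribution of the coefficients

A unit vector $a\in\mathbb R^V_+$ is *$(\eta,\delta)$-flat* if $a(F)\ge\delta\sqrt n$ for every $F\subseteq V$ with $|F|\ge\eta n$. The following proof is the no-gaps argument of Rudelson and Vershynin [16], applied to a kernel vector.

**LEMMA 4.3.** *For every $\eta\in(0,1)$, there is $\delta>0$ such that the vector $a$ of a random facet is $(\eta,\delta)$-flat w.h.p.*

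*Proof.* Choose $\tau\in(0,\eta/2)$ with $(2e/\tau)^\tau<e^{c_1}$, and then $t>0$ with $2eC_1t/\tau\le1/2$. Let $m=\lceil\tau n\rceil$. There are at most $(2e/\tau)^m$ sets $F$ of $m$ columns of $B$. Deleting one of these sets leaves an $n\times(n+1-m)$ matrix $B_{\bar F}$, and $\sqrt n-\sqrt{n-m}\ge\tau\sqrt n/2$. By (D) and the union bound, w.h.p. $s_{\min}(B_{\bar F})\ge t\tau\sqrt n/2$ for all $F$. Also, w.h.p. $\|B\|\le C_1\sqrt d$.

Since $B_{\bar F}w_{\bar F}=-B_Fw_F$, it follows that $\|w_{\bar F}\|=O(\|w_F\|)$. Hence $\|w_F\|\ge\delta'$ for all $F$, where $\delta'>0$ depends only on $\eta$. Fewer than $m$ entries of $w$ can then be smaller than $\delta'/\sqrt n$ in absolute value. So any set of at least $\eta n$ nodes contains at least $\eta n/2$ nodes with $a_i\ge\delta'/\sqrt n$, and we may take $\delta=\eta\delta'/2$. □

## 5. Lower bounds on the number of new nodes

### 5.1. Circuits of size at most $r$

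We first show that few flat vectors have an extension with fewer new nodes than Theorem 3.1 uses. Step 2 of the proof is the density-restoring argument from communication complexity; see Göös et al. [7].

**THEOREM 5.1.** *Fix $r\ge3$ and $\varepsilon\in(0,1)$, and choose $\eta\in(0,1/2)$ whose binary entropy is at most $\varepsilon/2$. Fix $\delta>0$, let $n$ be sufficiently large, and let $u$ satisfy $\binom u{r-1}\le(1-\varepsilon)n$. Then fewer than $2^{n^2-n^{3/2}}$ unit vectors in $\mathbb R_+^V$ are $(\eta,\delta)$-flat and have an $r$-extension with $u$ new nodes.*

*Proof.* Put $k=r-1$, $\gamma=1/(4k)$, and $N=n+u$, and fix a set $U$ of $u$ new nodes. Note that $u=O(n^{1/k})=O(\sqrt n)$. The set $U$ has $O(n^{1-1/k})$ subsets of size at most $k-1$. It therefore has at most $(1-\varepsilon+o(1))n$ subsets of size at most $k$. Assume, for a contradiction, that there are at least $2^{n^2-n^{3/2}}$ vectors as in the statement.

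*Step 1: Fixing the new columns.* For each vector, choose an $r$-extension, its hypergraph, and a basis. Write the basis as the rows of an $N\times N$ binary matrix. This matrix determines the vector.

Keep only those matrices whose columns indexed by $U$ take the most frequent of the $2^{Nu}$ possible values. Row $j$ then meets $U$ in a fixed set $T_j$. The remaining columns form a family $\mathcal X$ of $N\times n$ matrices, with

$$|\mathcal X|\ge2^{n^2-n^{3/2}-Nu}=2^{Nn-O(n^{3/2})}.$$

For $X\in\mathcal X$, let $H_X$ be the chosen hypergraph, and let $S_j\subseteq V$ be the set given by row $j$ of $X$. Each set $S_j\cup T_j$ is independent in $H_X$ and tight for the chosen extension.

*Step 2: Fixing the biased cells.* Let $\rho=\frac12(1+2^{-r})^{1/r}$, so that $1/2<\rho<1$. Choose a largest set $Z$ of cells such that at least $\rho^{|Z|}|\mathcal X|$ matrices of $\mathcal X$ share one assignment of values to $Z$. The empty set has this property, so $Z$ exists. Let $\mathcal Y$ be the family of matrices with that assignment. From $2^{Nn-|Z|}\ge|\mathcal Y|\ge\rho^{|Z|}|\mathcal X|$ and $2\rho>1$, we get

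$$|Z|=O(n^{3/2})\qquad\text{and}\qquad|\mathcal Y|\ge2^{n^2-O(n^{3/2})}. \tag{6}$$

The maximality of $Z$ gives the following property.

$(*)$ For any set $I$ of cells disjoint from $Z$, each assignment to $I$ occurs in at most $\rho^{|I|}|\mathcal Y|$ matrices of $\mathcal Y$.

*Step 3: Exceptional rows and nodes.* Put $\ell=n^{1/2+\gamma}$. Let $J$ be the set of rows containing at most $\ell$ cells of $Z$. Let $W_0\subseteq V$ be the set of columns containing more than $\ell$ cells of $Z$. By (6), only $O(n^{1-\gamma})$ rows lie outside $J$, and $|W_0|=O(n^{1-\gamma})$.

For $R\subseteq U$ with $|R|\le k-1$, let $D_R=\{j\in J:R\subseteq T_j\}$. Call such a set $R$ *frequent* if $|D_R|\ge(\log n)^2$. For frequent $R$, define

$$W_R=\Big\{i\in V\setminus W_0:\ |Z\cap(D_R\times\{i\})|\ge\frac{|D_R|}{2r}\Big\}.$$

The rows of $D_R$ contain at most $\ell|D_R|$ cells of $Z$, so $|W_R|\le2r\ell$. If $W_R$ is nonempty, any column in it contains at most $\ell$ cells of $Z$, so $|D_R|\le2r\ell$ as well.

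For $j\in J$, let $W^j$ be the union of the sets $W_R$ over all frequent $R\subseteq T_j$. Then

$$\sum_{j\in J}|W^j|\le\sum_{R\text{ frequent}}|D_R|\,|W_R|=O(n^{1-1/k}\ell^2)=O(n^{2-2\gamma}).$$

Let $J^*$ consist of the rows $j\in J$ such that $|W^j|\le n^{1-\gamma}$ and every subset of $T_j$ of size at most $k-1$ is frequent. The first condition excludes $O(n^{1-\gamma})$ rows, and the second excludes $O(n^{1-1/k}(\log n)^2)$ rows. Hence only $O(n^{1-\gamma})$ rows lie outside $J^*$. None of the sets defined in this step depends on $X$.

*Step 4: Regular matrices.* Call $X\in\mathcal Y$ *regular* if the following holds. For every frequent $R$ and every nonempty $f\subseteq V\setminus(W_0\cup W_R)$ with $|f|\le r$, some row $j\in D_R$ satisfies $f\subseteq S_j$.

Fix such a pair $(R,f)$. By the definition of $W_R$, at most $|D_R|/2$ rows of $D_R$ have a cell of $Z$ in a column of $f$. So there are $q\ge(\log n)^2/2$ rows of $D_R$ with no such cell. Consider the $q|f|$ cells in these rows and in the columns of $f$. They have $(2^{|f|}-1)^q$ assignments in which no row consists entirely of ones. By $(*)$, the fraction of $\mathcal Y$ that violates the condition for $(R,f)$ is at most

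$$\big((2^{|f|}-1)\rho^{|f|}\big)^q\le\big((1-2^{-r})(1+2^{-r})\big)^q=(1-4^{-r})^q.$$

This is smaller than any fixed negative power of $n$, and there are only polynomially many pairs $(R,f)$. So at least half of the matrices of $\mathcal Y$ are regular.

*Step 5: The rows of a regular matrix.* Let $X$ be regular, let $a$ be its vector, and let $j\in J^*$. Define

$$A_j=\{i\in V:T_j\cup\{i\}\text{ is independent in }H_X\}.$$

Then $S_j\subseteq A_j$. Put $W=W_0\cup W^j$. We claim that $T_j\cup(A_j\setminus W)$ is independent in $H_X$.

Suppose that this set contains an edge $e$. Since $T_j$ and the sets $T_j\cup\{i\}$ with $i\in A_j$ are independent, $f=e\cap V$ has at least two nodes. Hence $R=e\cap U$ is a subset of $T_j$ with at most $r-2=k-1$ nodes, and so it is frequent. Moreover, $f$ avoids $W_0\cup W_R$. By regularity, some row $j'$ satisfies $e=R\cup f\subseteq T_{j'}\cup S_{j'}$. This contradicts the independence of that row and proves the claim.

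The extension is valid, and $S_j\cup T_j$ is tight. The claim therefore gives $a(A_j\setminus W)\le a(S_j)$. By the Cauchy–Schwarz inequality,

$$a(A_j\setminus S_j)\le a(W)\le\sqrt{|W|}=o(\sqrt n).$$

As $a$ is $(\eta,\delta)$-flat, we conclude that $|A_j\setminus S_j|<\eta n$.

*Step 6: Counting.* The sets $A_j$ are determined by those edges of $H_X$ that have exactly one node in $V$. Such an edge consists of a node of $V$ and at most $k$ nodes of $U$. So the collection of these edges can be chosen in at most $2^{(1-\varepsilon+o(1))n^2}$ ways.

Given this collection, each row in $J^*$ has at most $\sum_{s\le\eta n}\binom ns\le2^{\varepsilon n/2}$ possible values, by Step 5. The other rows together have $2^{O(n^{2-\gamma})}$ possible values. Thus there are at most $2^{(1-\varepsilon/2+o(1))n^2}$ regular matrices. This contradicts (6) and Step 4. □

We can now prove our main result.

**THEOREM 5.2.** *Let $r\ge3$ be fixed. Then*

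$$(1-o(1))\big((r-1)!\,n\big)^{1/(r-1)}\le u_r(n)\le\big((r-1)!\,n\big)^{1/(r-1)}+r-1.$$

*Moreover, for every fixed $\varepsilon\in(0,1)$, w.h.p. a random facet has no $r$-extension with at most $(1-\varepsilon)((r-1)!\,n)^{1/(r-1)}$ new nodes.*

*Proof.* Let $k=r-1$. For $u=\lceil(k!\,n)^{1/k}\rceil+k-1$, we have $\binom uk\ge(u-k+1)^k/k!\ge n$. Theorem 3.1 then gives the upper bound.

Now let $u=\lfloor(1-\varepsilon)(k!\,n)^{1/k}\rfloor$, so that $\binom uk\le(1-\varepsilon)n$. An extension with fewer than $u$ new nodes can be padded with isolated nodes, so it suffices to consider exactly $u$. Take $\eta$ as in Theorem 5.1 and $\delta$ as in Lemma 4.3. A random facet is $(\eta,\delta)$-flat w.h.p. By Theorem 5.1 and Corollary 4.2, the probability that it is flat and has an $r$-extension with $u$ new nodes is at most $2^{-n^{3/2}+O(n\log n)}+o(1)=o(1)$. This proves the last statement, which implies the lower bound. □

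### 5.2. Polytopes defined by graphs and digraphs

Here a direct count is enough. We use the fact that an $N$-dimensional 0/1 polytope has at most $2^{O(N\log N)}$ facets [5].

**THEOREM 5.3.** *Fix $\varepsilon>0$. W.h.p., a random facet on $n$ nodes has*

(i) *no extension to a facet of a polytope $STAB(G)$, $TFISP(G)$, or $BISP(G)$ with at most $(\sqrt2-1-\varepsilon)n$ new nodes;*

(ii) *no extension to a facet of a polytope $AISP(D)$ with at most $0.03n$ new nodes.*

*Hence, for each of the four classes of polytopes, the worst-case number of new nodes is $\Theta(n)$.*

*Proof.* There are fewer than $2^{N^2/2}$ graphs on $N$ labeled nodes. Their polytopes have at most $2^{N^2/2+O(N\log N)}$ facets in total. Summing over $N\le(\sqrt2-\varepsilon)n$ and applying Corollary 4.2 proves (i).

For (ii), consider the digraphs on $N$ nodes, and put $q=\lfloor N/6\rfloor$. Suppose first that $D$ has $q$ node-disjoint directed cycles of length two. Their node pairs can be chosen in at most $N^{2q}$ ways, and no tight set contains one of these pairs. The number of possible bases, and thus of facets, is at most

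$$N^{2q}\big(2^N(3/4)^q\big)^N\le2^{(0.931+o(1))N^2}.$$

Otherwise, some set of $\lfloor N/3\rfloor$ nodes meets every directed cycle of length two. A pair of nodes outside this set has three possible states, and any other pair has four. The number of such digraphs is at most

$$2^{O(N)}\,3^{2N^2/9}\,4^{5N^2/18}\le2^{(0.91+o(1))N^2}.$$

Altogether, there are at most $2^{0.94N^2}$ facets for large $N$. Since $0.94\cdot1.03^2<1$, Corollary 4.2 gives (ii). The linear upper bounds are Theorem 3.3 and Corollary 3.4. □

## 6. Conclusion

We have shown that the coefficients of any facet of an independence system polytope occur in a facet of a system whose circuits all have a prescribed size $r$. For fixed $r\ge3$, adding a generalized clique achieves this with an asymptotically optimal number of new nodes in the worst case. The comparison with the triangle-free induced subgraph polytope shows that circuit size alone does not determine the cost. General circuits of size three require about $\sqrt{2n}$ new nodes, while the triangles of a graph require a linear number.

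Two questions remain open. The first is whether (1) also holds for $r=2$, that is, whether $u_2(n)=(1+o(1))n$. The proof of Theorem 5.1 does not cover this case, because the new columns can no longer be fixed at negligible cost. The second is whether, for fixed $r\ge3$, the number of nodes in Theorem 3.1 is optimal up to an additive constant.

## REFERENCES

[1] J. Beck, *On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry*, Combinatorica, 3 (1983), pp. 281–297.

[2] L. Cánovas, M. Landete, and A. Marín, *Facet obtaining procedures for set packing problems*, SIAM J. Discrete Math., 16 (2003), pp. 127–155.

[3] R. C. Corrêa, D. Delle Donne, I. Koch, and J. Marenco, *General cut-generating procedures for the stable set polytope*, arXiv:1512.08757, 2015.

[4] R. Euler, M. Jünger, and G. Reinelt, *Generalizations of cliques, odd cycles and anticycles and their relation to independence system polyhedra*, Math. Oper. Res., 12 (1987), pp. 451–462.

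[5] T. Fleiner, V. Kaibel, and G. Rote, *Upper bounds on the maximal number of facets of 0/1-polytopes*, European J. Combin., 21 (2000), pp. 121–130.

[6] P. Fouilhoux, M. Labbé, A. R. Mahjoub, and H. Yaman, *Generating facets for the independence system polytope*, SIAM J. Discrete Math., 23 (2009), pp. 1484–1506.

[7] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM J. Comput., 45 (2016), pp. 1835–1869.

[8] A. A. Irmatov, *On linear-combinatorial problems associated with subspaces spanned by $\{\pm1\}$-vectors*, arXiv:2405.05082, 2024.

[9] J. Kahn, J. Komlós, and E. Szemerédi, *On the probability that a random ±1-matrix is singular*, J. Amer. Math. Soc., 8 (1995), pp. 223–240.

[10] M. Laurent, *A generalization of antiwebs to independence systems and their canonical facets*, Math. Programming, 45 (1989), pp. 97–108.

[11] T. M. Liebling, G. Oriolo, B. Spille, and G. Stauffer, *On non-rank facets of the stable set polytope of claw-free graphs and circulant graphs*, Math. Methods Oper. Res., 59 (2004), pp. 25–35.

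[12] G. L. Nemhauser and L. E. Trotter, *Properties of vertex packing and independence system polyhedra*, Math. Programming, 6 (1974), pp. 48–61.

[13] A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory Ser. A, 47 (1988), pp. 124–133.

[14] M. W. Padberg, *On the facial structure of set packing polyhedra*, Math. Programming, 5 (1973), pp. 199–215.

[15] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math., 62 (2009), pp. 1707–1739. Numbering as in arXiv:0802.3956.

[16] M. Rudelson and R. Vershynin, *No-gaps delocalization for general random matrices*, Geom. Funct. Anal., 26 (2016), pp. 1716–1776.

[17] E. Szemerédi and W. T. Trotter, *Extremal problems in discrete geometry*, Combinatorica, 3 (1983), pp. 381–392.

[18] L. A. Wolsey, *Further facet generating procedures for vertex packing polytopes*, Math. Programming, 11 (1976), pp. 158–163.

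[19] Yu. A. Zuev, *Asymptotics of the logarithm of the number of threshold functions of the algebra of logic*, Soviet Math. Dokl., 39 (1989), pp. 512–513.
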